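\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\TI}{T_{\rm I}}
\newcommand{\TII}{T_{\rm II}}
\newcommand{\TIII}{T_{\rm III}}
\newcommand{\TPT}{T_{\rm II}^{\rm PT}}
\newcommand{\Tplat}{T_{\rm plat}}
\newcommand{\rII}{r_{\rm II}}

\title{Understanding Four-phase Optimization Dynamics\\ of ReLU Networks through a Single Loss Ratio}
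\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network can change its activation patterns several times during training, even on very simple data. Wang and Ma (2023) proved that Gradient Flow for a two-layer network on two nearly parallel, imbalanced inputs passes through four phases. They determined the length of each phase and the limiting direction of the weights. In this work, we give a short, self-contained proof of their whole characterization. We follow one scalar, the ratio of the losses on the two classes. After a change of time it solves a logistic equation in each of the last three phases, and the phase transitions come from its crossing two explicit thresholds. The argument needs no auxiliary comparison equations and no general theorem on directional convergence. It also allows a larger initialization, sharpens several estimates, and repairs the proof that the limit does not locally maximize the margin.
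\end{abstract}

\section{Introduction}

Much of what a neural network does during training is invisible to its linearization at initialization~\cite{jacot}. When the initial weights are small, neurons first gather along a few directions~\cite{maennel}. Progress may then stall for a long time~\cite{boursier}. At the end of training, a homogeneous classifier approaches a KKT direction of a max-margin problem~\cite{lyuli,ji}. Examples in which all of this can be followed along one trajectory are valuable, especially if the analysis is short enough to reuse.

Wang and Ma~\cite{wangma} found such an example. They train the first layer of a two-layer ReLU network by Gradient Flow (GF) on two inputs at a small angle $\Delta$, where the positive input occurs $p$ times as often as the negative one. Their main result, Theorems 4.1 and 4.4--4.11 of~\cite{wangma}, divides the trajectory into four phases: \emph{condensation}, a \emph{plateau} of the accuracy, \emph{deactivation} of the positive neurons on the negative input, and \emph{reactivation} of the negative neurons on the positive input. The proof takes more than thirty lemmas, including long separate studies of two planar systems. We know of no other proof.

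{\bf In this work}, we derive all of these theorems from the ratio $r$ of the positive-class loss to the negative-class loss. Three observations do most of the work.
\begin{itemize}
\item With the second layer fixed, the velocity of a neuron depends on its position only through its activation pattern. Condensation is therefore a translation that is long compared with the initial weights.
\item If time is weighted by the negative-class loss, all later velocities are piecewise affine in $r$, and $r$ itself is piecewise logistic. Deactivation follows the crossing of $r=1/\cos\Delta$, and reactivation occurs at $r=\cos\Delta$.
\item One linear conserved quantity gives the loss at the end of the second phase. The reciprocals of the two class losses then convert loss values into training times.
\end{itemize}
Apart from calculus, we use only Hoeffding's inequality. We cover the entire parameter range treated by the proof in~\cite{wangma}. That proof uses two restrictions on $p$ which its theorem statements omit. We state them as hypotheses and show that the result is false without restrictions of this kind.

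\section{Other Related Works}

Early alignment of neurons was described by Maennel et al.~\cite{maennel}. Whole trajectories have been analyzed for orthogonally separable data~\cite{phuong,min} and for orthogonal inputs~\cite{boursier}. Smorodinsky et al.~\cite{smorodinsky} follow two ReLU neurons on the scalar inputs $\pm1$ through their activation patterns, in order to bound the rate of margin convergence. These settings exclude nearly parallel inputs with opposite labels.

The closest work is~\cite{wangma}, to which the model, the phases, their time scales and the limiting direction are due. The ratio $r$ appears there as a substitution for integrating planar orbits (Lemmas D.4 and F.4), and our conserved quantity is a form of an identity in the proof of Lemma D.6. Our contribution is to write one equation for $r$ that holds across all changes of pattern after condensation, and to deduce the later phases from it.

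Our other ingredients also have precedents. Bounds on ratios of sample losses are a central tool for nearly orthogonal data~\cite{frei22,frei23}. Rescaling time by a loss is familiar from normalized gradient descent~\cite{nacson}. Using a dead neuron to disprove local optimality of a KKT point is an idea of Vardi et al.~\cite{vardi}.

\section{Preliminaries}

{\bf Basic Notations.} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[m]=\{1,\dots,m\}$. The symbols $O,\Omega,\Theta$ hide positive constants that depend only on the number $\gamma$ in Assumption~\ref{ass:data}. For $\gamma=1/2$ they are absolute.

\subsection{Two-layer ReLU Networks with Exponential Loss}

Let $m$ be even and $\sigma(z)=\max\{z,0\}$. The network and its loss on samples $(\bx_i,y_i)\in\mathbb R^d\times\{\pm1\}$ are
\[
f(\bx;\btheta)=\sum_{k=1}^m a_k\sigma(\ip{\bb_k,\bx}),\qquad
\cL(\btheta)=\frac1n\sum_{i=1}^n e^{-y_if(\bx_i;\btheta)} .
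\]
Only $\btheta=(\bb_1,\dots,\bb_m)$ is trained. Half of the neurons are \emph{positive}, with $a_k=\kappa_2/\sqrt m$, and half are \emph{negative}, with $a_k=-\kappa_2/\sqrt m$.

\subsection{Gradient Flow from Small Random Weights}

The vectors $\bb_k(0)$ are independent and uniform on the sphere of radius $\kappa_1/\sqrt m$, where $0<\kappa_1<\kappa_2\le1$. By GF we mean any locally absolutely continuous path on $[0,\infty)$ such that, for almost every $t$,
\begin{equation}\label{eq:gf}
\dot\bb_k=\frac{a_k}{n}\sum_{i=1}^n e^{-y_if(\bx_i;\btheta)}g_{k,i}\,y_i\bx_i,
\qquad g_{k,i}\in\partial\sigma(\ip{\bb_k,\bx_i}).
\end{equation}
Here $\partial\sigma(z)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $z<0$, $z=0$ or $z>0$. This inclusion does not determine the motion of a neuron that becomes orthogonal to all the inputs. As in~\cite{wangma}, and as in the regular solutions of~\cite{min}, such a neuron is kept at rest. Our results hold for every such path, and hence for the Clarke--Filippov trajectory considered in~\cite{wangma}.

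\subsection{Nearly Parallel Imbalanced Data}

\begin{assumption}\label{ass:data}
The dataset consists of $n_+$ copies of $(\bx_+,1)$ and $n_-$ copies of $(\bx_-,-1)$, where $\bx_\pm$ are unit vectors at an angle $\Delta\in(0,1/5]$. The ratio $p=n_+/n_-$ satisfies $p(\cos\Delta-\sin\Delta)\ge1+\gamma$ for a fixed $\gamma>0$.
\end{assumption}

\begin{assumption}\label{ass:init}
For some $\delta\in(0,1)$ and a sufficiently small constant $\zeta=\zeta(\gamma)>0$,
\[
m\ge2500\log(4/\delta),\qquad \kappa_1/\kappa_2\le\zeta\Delta^2,\qquad p\Delta\sqrt{\kappa_1/\kappa_2}\le5 .
\]
\end{assumption}

\begin{remark}
The theorems of~\cite{wangma} are stated for $\Delta\ll1$, $p\cos\Delta>1$ and $\kappa_1/\kappa_2=O(\Delta^8)$. They are proved there for $\Delta\le1/5$ and $p\ge5$. Assumption~\ref{ass:data} with $\gamma=1/2$ includes all $\Delta\le1/5$ and $p\ge2$. With smaller $\gamma$ it includes every fixed $p>1$ once $\Delta$ is small. The last condition in Assumption~\ref{ass:init} is used in the proof of Lemma C.8 of~\cite{wangma}. It follows from $\kappa_1/\kappa_2\le\Delta^8$ whenever $p\le5\Delta^{-5}$, and Section~\ref{sec:discussion} shows that it is necessary up to the value of the constant.
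\end{remark}

\section{Characterization of the Four Phases by the Loss Ratio}

Assumptions~\ref{ass:data} and~\ref{ass:init} are in force throughout this section. All the theorems hold together on one event of probability at least $1-\delta$.

{\bf Additional Notations.} Write $c=\cos\Delta$ and $s=\sin\Delta$, and set
\[
\bx_+^\perp=\frac{\bx_--c\bx_+}{s},\qquad
\bx_-^\perp=\frac{\bx_+-c\bx_-}{s},\qquad
\bz=\frac{p\bx_+-\bx_-}{1+p},\qquad \bmu=\frac{\bz}{\|\bz\|}.
\]
Let $f_\pm=f(\bx_\pm;\btheta)$, let ${\rm Acc}$ be the fraction of samples with $y_if(\bx_i;\btheta)>0$, and let $\bw_k=\bb_k/\|\bb_k\|$. The \emph{pattern} of neuron $k$ is
$({\rm sgn}\ip{\bb_k,\bx_+},{\rm sgn}\ip{\bb_k,\bx_-})\in\{-1,0,1\}^2$.

Put $\TI=10\sqrt{\kappa_1/\kappa_2}$. A neuron is \emph{living} if its pattern at $\TI$ contains a $1$, and \emph{dead} otherwise. The sets of living positive and living negative neurons are $\cK_+$ and $\cK_-$. Finally,
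\[
\nu=\frac{|\cK_+|}{m},\qquad \alpha=\frac{|\cK_-|}{|\cK_+|},\qquad M=p^{\frac1{1-\alpha\cos\Delta}} .
\]

\subsection{A Brief Overview of the Argument}

Define the scaled class losses, their ratio, and a new time variable by
\begin{equation}\label{eq:uv}
u=\frac{\kappa_2^2\,p\,e^{-f_+}}{1+p},\qquad
v=\frac{\kappa_2^2\,e^{f_-}}{1+p},\qquad
r=\frac uv=pe^{-f_+-f_-},\qquad
\tau(t)=\int_0^tv .
\end{equation}
Thus $\cL=(u+v)/\kappa_2^2$. Dots denote derivatives in $t$, and primes denote derivatives in $\tau$. After $\TI$ we have $r'=-\nu(1+c)\,r\,h$, with $h$ as in Table~\ref{tab:phases}.

\begin{table}[ht]
\centering
\caption{Patterns of the living neurons, and the equation for $r$.}\label{tab:phases}
\smallskip
\begin{tabular}{c|c|c|c|c}
\hline\hline
Phase & $\cK_+$ & $\cK_-$ & $h$ & Root of $h$\\ \hline
II & $(1,1)$ & $(0,1)$ & $r-\rII$ & $\rII=1+\alpha(1-c)\in(1,1/c)$\\
III, after deactivation & $(1,0)$ & $(0,1)$ & $(1-c)(r-\alpha)$ & $\alpha<c$\\
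IV & $(1,0)$ & $(1,1)$ & $(1-c+\alpha)(r-r_\infty)$ & $r_\infty=\frac{\alpha}{1-c+\alpha}<c$\\
\hline\hline
\end{tabular}
\end{table}

Positive neurons lose activation on $\bx_-$ when $r<1/c$, and negative neurons gain activation on $\bx_+$ when $r<c$. The ratio starts near $p$. Phase II must end because its equilibrium is below the first threshold, and Phase III must end because its equilibrium is below the second. In Phase IV no threshold remains.

\subsection{Phase I. Condensation by Translation}

\begin{theorem}[Condensation]\label{thm:I}
The following hold at time $\TI$.

{\bf (S1)} $0.24m\le|\cK_+|\le0.26m$. Every $k\in\cK_+$ has pattern $(1,1)$, and
\[
\|\bb_k\|=\Theta\big(\sqrt{\kappa_1\kappa_2/m}\big),\qquad \ip{\bw_k,\bmu}\ge1-O(\kappa_1/\kappa_2).
\]

{\bf (S2)} $0.115m\le|\cK_-|\le0.2m$. Every $k\in\cK_-$ has pattern $(0,1)$, and
\[
\|\bb_k\|=O\Big(\sqrt{\tfrac{\kappa_1\kappa_2}{m}}\Big(\sqrt{\tfrac{\kappa_1}{\kappa_2}}+\tfrac\Delta p\Big)\Big),\qquad
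\ip{\bw_k,\bx_+^\perp}\ge1-O\Big(\min\Big\{1,\frac{\kappa_1p^2}{\kappa_2\Delta^2}\Big\}\Big).
\]

{\bf (S3)} Dead neurons never move again.

{\bf (S4)} Both $f_+$ and $f_-$ are $\Theta(\kappa_2\sqrt{\kappa_1\kappa_2})$, and ${\rm Acc}=p/(1+p)$.
\end{theorem}

{\bf Fewer negative neurons survive.} The counts give $0.44\le\alpha\le0.84$, whereas $c\ge0.98$. The gap between $\alpha$ and $c$ is what later forces reactivation. Appendix~\ref{app:I} contains the proof.

\subsection{Phase II. The Plateau and the First Threshold}

Let $\TII$ be the infimum of the times $t>\TI$ at which some living neuron has a different pattern than at $\TI$.

\begin{theorem}[End of Phase II]\label{thm:II}
{\bf (S1)} $\TII=\Theta\big(M/(\kappa_2^2\Delta^2)\big)$.
{\bf (S2)} $\cL(\btheta(\TII))=\Theta(1/M)$.
{\bf (S3)} Exactly one neuron changes its pattern at $\TII$. It belongs to $\cK_+$ and passes from $(1,1)$ to $(1,0)$.
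\end{theorem}

\begin{theorem}[Plateau]\label{thm:plateau}
There is a time $\Tplat\in(\TI,\TII)$ such that
{\bf (S1)} $\Tplat=\Theta\big(p/(\kappa_2^2\Delta^2)\big)$;
{\bf (S2)} ${\rm Acc}=p/(1+p)$ on $[\TI,\Tplat]$;
{\bf (S3)} ${\rm Acc}=1$ on $(\Tplat,\TII]$.
\end{theorem}

{\bf Origin of the exponent.} At $\TII$, the conserved quantity gives $f_-\approx-\alpha cf_+$, while $r\approx1$ gives $f_++f_-\approx\log p$. Solving these two equations yields $f_+\approx\log M$. Appendix~\ref{app:II} proves both theorems.

\subsection{Phase III. Deactivation and Descent to the Second Threshold}

Let $\TPT$ be the first time after $\TII$ at which $\ip{\bb_k,\bx_-}=0$ for all $k\in\cK_+$. Let $\TIII$ be the infimum of the later times at which some living neuron has a different pattern than at $\TPT$.

\begin{theorem}[Deactivation and End of Phase III]\label{thm:III}
{\bf (S1)} $\TPT=(1+O(\kappa_1\kappa_2))\TII$.
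{\bf (S2)} At $\TPT$ the patterns are $(1,0)$ on $\cK_+$ and $(0,1)$ on $\cK_-$.
{\bf (S3)} $\TIII=(1+\Theta(\Delta^2))\TII$.
\end{theorem}

{\bf Length of the phase.} The ratio covers a distance $\Theta(\Delta^2)$ at speed $\Theta(\Delta^2)$ in $\tau$, and one unit of $\tau$ now takes training time $\Theta(\Delta^2\TII)$. The details are in Appendix~\ref{app:III}.

\subsection{Phase IV. Reactivation and the Limiting Direction}

\begin{theorem}[Reactivation]\label{thm:IV}
{\bf (S1)} For every $t>\TIII$ the patterns are $(1,0)$ on $\cK_+$ and $(1,1)$ on $\cK_-$. Thus all of $\cK_-$ reactivates at $\TIII$, and no pattern changes afterwards.
{\bf (S2)} For every $t>\TIII$,
\[
\cL(\btheta(t))=\Theta\Big(\frac1{M+\kappa_2^2\Delta^2(t-\TIII)}\Big).
\]
\end{theorem}

\begin{theorem}[Limiting Direction]\label{thm:direction}
The limit $\overline\btheta=\lim_{t\to\infty}\btheta(t)/\|\btheta(t)\|$ exists. For a normalizing constant $C>0$, its blocks are
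\[
\overline\bb_k=
\begin{cases}
C(\bx_+-\bx_-\cos\Delta),&k\in\cK_+,\\[2pt]
C\Big(\big(1+\frac{\sin^2\Delta}{\alpha(1+\cos\Delta)}\big)\bx_--\bx_+\Big),&k\in\cK_-,\\[2pt]
\mathbf 0,&\text{otherwise.}
\end{cases}
\]
Moreover, $f_+(\overline\btheta)=-f_-(\overline\btheta)>0$.
\end{theorem}

\begin{theorem}[Implicit Bias]\label{thm:bias}
The point $\btheta^*=\overline\btheta/f_+(\overline\btheta)$ is a KKT point, but not a local minimizer, of the problem
\[
\min\ \tfrac12\|\btheta\|^2\quad\text{subject to}\quad y_if(\bx_i;\btheta)\ge1,\ \ i\in[n].
\]
\end{theorem}

{\bf The direction is a limiting velocity.} Since $r$ converges, so does $\btheta'$, and $\overline\btheta$ is the direction of its limit. Appendix~\ref{app:IV} proves the three theorems.

\section{Discussion and Comparison of the Proofs}\label{sec:discussion}

{\bf Comparison of methods.}
(i) Phase I is treated in~\cite{wangma} in polar coordinates, with Riccati comparison equations for the angles. We integrate the velocity in Cartesian coordinates.
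(ii) The seven-step and six-step analyses of planar systems in Lemmas D.4 and F.4 of~\cite{wangma} are replaced by the first and last rows of Table~\ref{tab:phases}.
(iii) The transition to Phase III requires a separate perturbation analysis in Lemmas E.2--E.4 of~\cite{wangma}. Our equation for $r$ remains valid during the transition, so a bound on $|r'|$ is enough.
(iv) The limit is identified in~\cite{wangma} through the convergence and alignment theorems of~\cite{lyuli,ji}. We compute it directly and check the KKT conditions by inspection.

{\bf Comparison of statements.}
Theorems~\ref{thm:I}, \ref{thm:II} and~\ref{thm:plateau} give Theorems 4.1, 4.4 and 4.5 of~\cite{wangma}. Theorem~\ref{thm:III} gives their Theorems 4.6 and 4.7, Theorem~\ref{thm:IV} gives 4.8 and 4.9, and Theorems~\ref{thm:direction} and~\ref{thm:bias} give 4.10 and 4.11. The bound on $\kappa_1/\kappa_2$ is relaxed from order $\Delta^8$ to order $\Delta^2$. The exponents $0.55$ and $1.6$ in the two alignment estimates become $1$ and $2$. The relative length of the transition improves from $O(\sqrt{\kappa_1\kappa_2^3})$ to $O(\kappa_1\kappa_2)$.

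We also make two corrections. The sign in the last assertion of Theorem~\ref{thm:direction} agrees with the appendix of~\cite{wangma}, whose main text interchanges $f_+$ and $f_-$. In addition, the perturbation used to prove their Theorem 4.11 subtracts a positive multiple of $\bx_+-c\bx_-$ from the neurons in $\cK_+$ and adds it to those in $\cK_-$. Both moves lower $f_+$, so the perturbed point is infeasible. We use a different perturbation.

{\bf Restrictions on $p$ are necessary.}
Suppose that $d=2$ and $p\Delta\sqrt{\kappa_1/\kappa_2}>80$, with our other assumptions unchanged. With probability tending to $1$ as $m\to\infty$, some neuron starts in the middle third of the sector with pattern $(-1,1)$. Its distance to the boundary of that sector is at least $\kappa_1\Delta/(4\sqrt m)$. By Lemma~\ref{lem:short}, its speed there is at most $2\kappa_2/(p\sqrt m)$ up to time $\TI$. So it still has pattern $(-1,1)$ at $\TI$, contrary to Theorem~\ref{thm:I} and to Theorem 4.1 of~\cite{wangma}.

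At the other extreme, fix $p$ and $\Delta$ with $1<pc<1+0.4s^2$, and let $\kappa_1$ be small. Formula~\eqref{eq:fTI} below and the bound $\alpha\ge0.44$ remain valid, since they need only $cu-v=\Omega(\kappa_2^2)$ on $[0,\TI]$, with constants now depending on $p$ and $\Delta$. They give $f_-(\TI)<0<f_+(\TI)$, so the accuracy at $\TI$ is already $1$. Hence $p\cos\Delta>1$ alone is insufficient.

\section{Conclusion and Future Work}

After condensation, the dynamics found by Wang and Ma reduce to the passage of one loss ratio through two thresholds. This reduction gives the patterns, the time scales and the limiting direction by elementary calculations. It depends on having two distinct inputs and a fixed second layer. With more inputs the ratio becomes a point in a simplex, and it would be interesting to know whether its motion explains the multiple plateaus observed for noisy data in~\cite{wangma}.

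\appendix
\bigskip
\begin{center}\LARGE\bf Appendix\end{center}

\section{Proof Preparation}

{\bf Small parameters.} Put $\omega=\sqrt{\kappa_1/\kappa_2}$, $\varepsilon=\kappa_1\kappa_2$ and $\eta=\kappa_2^2\TI$. Then
\begin{equation}\label{eq:small}
\varepsilon=\eta\omega/10\le\omega^2\le\zeta\Delta^2,\qquad \eta\le10\omega .
\end{equation}
Hidden constants never depend on $\zeta$, which is chosen last.

{\bf Rescaled neurons.} Let $\bbeta_k=\kappa_2\sqrt m\,\bb_k$, $P_k=\ip{\bbeta_k,\bx_+}$ and $Q_k=\ip{\bbeta_k,\bx_-}$. We drop the index when discussing one neuron. In the following formulas, the upper sign refers to positive neurons. We have $\|\bbeta_k(0)\|=\varepsilon$, $f_+=\frac1m\sum_k\pm\sigma(P_k)$ and $f_-=\frac1m\sum_k\pm\sigma(Q_k)$. Averaging the $g_{k,i}$ in~\eqref{eq:gf} over each class gives $g^+\in\partial\sigma(P)$ and $g^-\in\partial\sigma(Q)$ with
\begin{equation}\label{eq:neuron}
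\dot\bbeta=\pm(ug^+\bx_+-vg^-\bx_-),\qquad
\dot P=\pm(ug^+-cvg^-),\qquad
\dot Q=\pm(cug^+-vg^-).
\end{equation}
The combinations $P-cQ=s\ip{\bbeta,\bx_-^\perp}$ and $Q-cP=s\ip{\bbeta,\bx_+^\perp}$ are monotone, because
\begin{equation}\label{eq:monotone}
\dot P-c\dot Q=\pm s^2ug^+,\qquad \dot Q-c\dot P=\mp s^2vg^- .
\end{equation}

{\bf Boundaries.} Differential relations are understood almost everywhere. We use two standard facts about an absolutely continuous function $\phi$. First, $\dot\phi=0$ almost everywhere on each level set. Second, if $\phi\le a$ initially and $\dot\phi\le0$ on $\{a<\phi<b\}$ for some $b>a$, then $\phi\le a$ thereafter.

\begin{lemma}[Neurons at rest]\label{lem:rest}
A positive neuron with $P<0$ and $Q\le0$ never moves again. Neither does a negative neuron with $Q<0$ and $P\le0$.
\end{lemma}

\begin{proof}
In the first case, $\dot\bbeta=-vg^-\bx_-$ and $\dot Q=-vg^-\le0$ as long as $P<0$. So $Q$ stays nonpositive. We have $g^-=0$ on $\{Q<0\}$, and also almost everywhere on $\{Q=0\}$, where $\dot Q=0$. Hence $\dot\bbeta=\mathbf0$. The second case is symmetric.
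\end{proof}

\begin{lemma}[Short-time estimate]\label{lem:short}
There is a time $T_*=\Theta(\kappa_2^{-2})$, with $T_*\ge2\TI$, such that on $[0,T_*]$
\[
|f_\pm|\le\max_k\|\bbeta_k\|\le\varepsilon+2\kappa_2^2t<\log2,\qquad (c-s)u-v=\Omega(\kappa_2^2).
\]
In particular, on this interval a neuron with $P>0$ has $\pm\dot P,\ \pm\dot Q\ge cu-v=\Omega(\kappa_2^2)$.
\end{lemma}

\begin{proof}
Define $\xi>0$ by $e^{6\xi}=(1+\gamma)/(1+\gamma/2)$, and put $T_*=\xi/\kappa_2^2$. For small $\zeta$ we have $\varepsilon\le\xi$ and $T_*\ge2\TI$. As long as $|f_\pm|\le\log2$, every neuron has speed at most $u+v\le2\kappa_2^2$. Since $\varepsilon+2\kappa_2^2T_*\le3\xi<\log2$, the first bound follows by continuity. It gives $u\ge\kappa_2^2/4$ and $(c-s)r\ge(1+\gamma)e^{-6\xi}=1+\gamma/2$, which imply the second.
\end{proof}

\section{Proofs for Phase I}\label{app:I}

\begin{proof}[Proof of Theorem~\ref{thm:I}]
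Almost surely all $P_k(0)$ and $Q_k(0)$ are nonzero, and the $Q_k(0)$ are distinct. Neurons with $P(0),Q(0)<0$ never move. If $P(0)<0<Q(0)$, then $|P(0)|$ and $Q(0)$ are at most $s\varepsilon$, because $|P-cQ|$ and $|Q-cP|$ are at most $s\|\bbeta\|$. By Lemma~\ref{lem:short} and $p\Delta\omega\le5$,
\begin{equation}\label{eq:V}
V:=\int_0^{\TI}v=\frac{(1+O(\omega))\eta}{1+p},\qquad
\frac{cV}{s\varepsilon}=\frac{10c\,(1+O(\omega))}{(1+p)s\omega}>1 .
\end{equation}

\underline{Step I. Positive neurons.}
If $P(0)<0<Q(0)$, then $P$ decreases and $\dot Q=-v$ until $Q=0$. This happens before $\TI$ by~\eqref{eq:V}, and the neuron is then at rest by Lemma~\ref{lem:rest}.

If $P(0)>0$, then $P$ and $Q$ increase at rate $\Omega(\kappa_2^2)$ on $[0,T_*]$. These neurons therefore form $\cK_+$. They all have pattern $(1,1)$ from a common time $t_0=O(\varepsilon/\kappa_2^2)<\TI$, at which $\|\bbeta_k\|=O(\varepsilon)$. On $[t_0,\TI]$ they share the velocity $u\bx_+-v\bx_-=\kappa_2^2(\bz+O(\eta))$. Hence
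\begin{equation}\label{eq:plus}
\bbeta_k(\TI)=\eta(\bz+O(\omega)),\qquad 0<|Q_j(\TI)-Q_k(\TI)|=O(\varepsilon)\qquad(j\ne k\text{ in }\cK_+).
\end{equation}
For the strict inequality, note that $Q_j$ and $Q_k$ are strictly increasing and have equal velocities whenever they have the same sign. So the larger one crosses zero strictly earlier, if it has to cross at all, and they never meet.

\underline{Step II. Negative neurons.}
If $P(0)>0$, then $P$ and $Q$ decrease at rate $\Omega(\kappa_2^2)$ until $P=0$, which takes time $O(\varepsilon/\kappa_2^2)<\TI$. If $P(0)<0<Q(0)$, then $Q$ increases and $\dot P=cv$ until $P=0$, which happens before $\TI$ by~\eqref{eq:V}. In both cases $P$ then stays zero up to $T_*$, since $\dot P<0$ on $\{P>0\}$ and $\dot P\ge0$ on $\{P<0\}$.

A neuron that arrives with $Q\le0$ is at rest, by Lemma~\ref{lem:rest} or by the convention following~\eqref{eq:gf}. This completes the proof of (S3). A neuron that arrives with $Q>0$ had $Q>0$ before arrival, and it keeps $Q>0$ because $Q-cP$ is nondecreasing. These neurons form $\cK_-$, and their pattern at $\TI$ is $(0,1)$. Integrate~\eqref{eq:neuron} with $g^-=1$ and project onto the orthogonal complement of $\bx_+$, which contains $\bbeta_k(\TI)$. This gives
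\begin{equation}\label{eq:minus}
\|\bbeta_k(\TI)-sV\bx_+^\perp\|\le\varepsilon\qquad(k\in\cK_-).
\end{equation}

\underline{Step III. Counting.}
A positive neuron lives exactly when $P(0)>0$, which has probability $1/2$. A negative neuron lives whenever $P(0)>0$ and $Q(0)-cP(0)>0$, by~\eqref{eq:monotone}. These two half-spaces have orthogonal normals, so this event has probability $1/4$.

For an upper bound on $|\cK_-|$, let $R=\ip{\bbeta,\bx_--\bx_-^\perp}=Q-(P-cQ)/s$. It is positive when $P\le0<Q$. While $P>0$, a negative neuron has $\dot Q<0$ and $\dot R\le v-(c-s)u<0$. So every member of $\cK_-$ has $Q(0)>0$ and $R(0)>0$. The normals of these half-spaces meet at angle $\pi/4$, so this event has probability $3/8$.

Each of the three events depends only on the neuron's own initialization. By Hoeffding's inequality~\cite{hoeffding}, a sum of $m/2$ independent indicators exceeds its mean by $0.01m$ with probability at most $e^{-m/2500}$, and the same holds for the lower tail. A union bound over four tails gives the counts in (S1) and (S2) with probability at least $1-\delta$. The rest of the paper is deterministic on this event.

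\underline{Step IV. Norms, directions and predictions.}
Since $\alpha s^2\le ps$, Assumption~\ref{ass:data} gives
\[
1\ge\|\bz\|\ge\frac{p-c}{1+p}\ge\frac{pc-1-\alpha s^2}{1+p}\ge\frac{p(c-s)-1}{1+p}=\Omega(1).
\]
The norm estimates now follow from \eqref{eq:V}--\eqref{eq:minus}, because $\eta/(\kappa_2\sqrt m)=10\sqrt{\kappa_1\kappa_2/m}$. For nonzero vectors we have $1-\cos\angle(\boldsymbol a,\bb)\le2\|\boldsymbol a-\bb\|^2/\|\bb\|^2$. Applied to~\eqref{eq:plus} and~\eqref{eq:minus}, this gives alignment errors $O(\omega^2)$ and $O((\omega p/\Delta)^2)$, and such an error is always at most $2$. Finally, summing over the living neurons gives
\begin{equation}\label{eq:fTI}
f_+(\TI)=\nu\eta\Big(\frac{p-c}{1+p}+O(\omega)\Big),\qquad
f_-(\TI)=\nu\eta\Big(\frac{pc-1-\alpha s^2}{1+p}+O(\omega)\Big).
\end{equation}
Both are $\Theta(\eta)$, which proves (S4).
\end{proof}

\section{Proofs for Phase II}\label{app:II}

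We begin with the equations that govern all remaining phases. Let $\lambda_+(t)$ be the fraction of $\cK_+$ with $Q_k>0$, and let $\lambda_-(t)$ be the fraction of $\cK_-$ with $P_k>0$.

\begin{lemma}[Dynamics of the loss ratio]\label{lem:ratio}
We have $\tau(t)\to\infty$ as $t\to\infty$. On $[\TI,\infty)$,
\begin{align}
&P_k>0,\quad Q_k\ge0,\quad Q_k'=(cr-1)\,\mathbb I\{Q_k>0\}&&(k\in\cK_+),\label{eq:Q}\\
&Q_k>0,\quad P_k\ge0,\quad P_k'=(c-r)\,\mathbb I\{P_k>0\},\quad P_k'\ge c-r&&(k\in\cK_-).\label{eq:P}
\end{align}
On the same interval,
\begin{align}
r\,\frac{d}{dt}\frac1u=f_+'&=\nu\big[s^2r-c\lambda_+(1-cr)-\alpha\lambda_-(c-r)\big],\label{eq:u}\\
\frac{d}{dt}\frac1v=-f_-'&=\nu\big[\alpha s^2+\lambda_+(1-cr)+c\alpha\lambda_-(c-r)\big],\label{eq:v}
\end{align}
and
\begin{equation}\label{eq:r}
r'=-\nu(1+c)\,r\,h,\qquad h=(1-c)(r-\alpha)-\lambda_+(1-cr)-\alpha\lambda_-(c-r).
\end{equation}
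\end{lemma}

\begin{proof}
Let $k\in\cK_+$. At $\TI$ we have $P-cQ=s\eta\big(\frac{ps}{1+p}+O(\omega)\big)>0$, by~\eqref{eq:plus} and~\eqref{eq:small}. As long as $P>0$, we have $\dot Q=cu>0$ on $\{Q<0\}$, so $Q\ge0$. Then $P\ge P-cQ$, and the right side is positive and increasing by~\eqref{eq:monotone}. So $P$ never vanishes. For $k\in\cK_-$ the same argument applies with $P$ and $Q$ interchanged, since $Q-cP>0$ at $\TI$ and $\dot P=cv>0$ on $\{P<0<Q\}$.

The derivatives in~\eqref{eq:Q} and~\eqref{eq:P} are read from~\eqref{eq:neuron}, using that a derivative vanishes almost everywhere on a level set. By~\eqref{eq:monotone}, the other two derivatives are $P_k'=s^2r+cQ_k'$ on $\cK_+$ and $Q_k'=s^2+cP_k'$ on $\cK_-$. Summing over neurons gives the formulas for $f_\pm'$. The first equalities in~\eqref{eq:u} and~\eqref{eq:v} follow from~\eqref{eq:uv}. So does $r'=-r(f_+'+f_-')$, which is~\eqref{eq:r}. Finally, the right side of~\eqref{eq:v} is at most $3\nu$. Thus $1/v$ grows at most linearly, and $\int_0^\infty v=\infty$.
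\end{proof}

Substituting $(\lambda_+,\lambda_-)=(1,0),(0,0),(0,1)$ in~\eqref{eq:r} gives the three rows of Table~\ref{tab:phases}. We will use the ordering
\begin{equation}\label{eq:gaps}
r_\infty<c<1<\rII<1/c,\qquad\text{with each gap }\Theta(\Delta^2).
\end{equation}
Indeed, the four gaps are $1-c$ times $\frac{c-\alpha}{1-c+\alpha}$, $1$, $\alpha$ and $\frac1c-\alpha$.

\begin{proof}[Proof of Theorems~\ref{thm:II} and~\ref{thm:plateau}]
\underline{Step I. The first change of pattern.}
Follow the flow from $\TI$ for as long as $r>c$ and $\min_{\cK_+}Q_k>0$. Then $(\lambda_+,\lambda_-)=(1,0)$ by~\eqref{eq:P}, and for $k\in\cK_+$,
\begin{equation}\label{eq:II}
r'=-\nu(1+c)r(r-\rII),\quad Q_k'=cr-1,\quad f_+'=\nu(r-c),\quad f_-'=\nu(cr-1-\alpha s^2).
\end{equation}
Since $r(\TI)>1/c$, the ratio decreases and stays above $\rII>1$. If this continued forever, then $Q_k'$ would tend to $c\rII-1<0$, which is impossible. So some $Q_{k_0}$ reaches zero at a finite time, and this time is $\TII$. The differences between the $Q_k$ have stayed constant. By~\eqref{eq:plus}, the index $k_0$ is unique and
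\begin{equation}\label{eq:spread}
Q_k(\TII)=O(\varepsilon)\qquad(k\in\cK_+).
\end{equation}
By Lemma~\ref{lem:short} and~\eqref{eq:II}, the rates $\dot Q_{k_0}$, $\dot f_+$ and $\dot f_-$ are all at least $\nu((c-s)u-v)=\Omega(\kappa_2^2)$ on $[\TI,T_*]$. Therefore $T_*<\TII$ and
\begin{equation}\label{eq:height}
Q_{k_0}(T_*),\ f_+(T_*),\ f_-(T_*)=\Omega(1).
\end{equation}

\underline{Step II. The ratio stays below the first threshold.}
The function $Q_{k_0}$ increases until the time $t_1\in(T_*,\TII)$ at which $r=1/c$. It then falls to zero with $Q_{k_0}'\ge-1$. So $\tau(\TII)-\tau(t_1)=\Omega(1)$ by~\eqref{eq:height}. The logistic equation in~\eqref{eq:II} reads $(1/r)'=\nu(1+c)\rII(1/\rII-1/r)$, whence
\[
\frac1{r(\TII)}-c=\Big(\frac1{\rII}-c\Big)\big(1-e^{-\Omega(1)}\big)=\Theta(\Delta^2).
\]
When $r(\TII)<r<1/c$, equation~\eqref{eq:r} gives $h\ge r-\rII>0$ for all values of $\lambda_\pm$. Hence $r\le r(\TII)$ at all later times, and
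\begin{equation}\label{eq:below}
1-cr=\Omega(\Delta^2)\qquad\text{on }[\TII,\infty).
\end{equation}
In particular $Q_{k_0}$ stays zero, by~\eqref{eq:Q}. Near $\TII$ the other $Q_k$ are positive and $r>c$, so no other pattern changes. This proves Theorem~\ref{thm:II}(S3).

\underline{Step III. Predictions.}
By~\eqref{eq:II}, the quantity
\[
f_-+\alpha cf_+-\nu(1+\alpha)Q_{k_0}
\]
is constant on $[\TI,\TII]$. It is $O(\eta)$ at $\TI$. At $\TII$ we therefore have
\[
f_-=-\alpha cf_++O(\eta),\qquad f_++f_-=\log(p/r)=\log p+O(1).
\]
Thus $f_+(\TII)=\log M+O(1)$. Both $u(\TII)$ and $v(\TII)$ are then $\Theta(\kappa_2^2/M)$, which proves Theorem~\ref{thm:II}(S2).

The prediction $f_+$ is positive and increasing, so~\eqref{eq:height} gives $f_-(\TII)\le-\Omega(1)+O(\eta)<0$. Since $r$ decreases, $f_-$ is concave in $\tau$, and it is positive at $\TI$ and at $T_*$. It therefore has exactly one zero $\Tplat$ in $[\TI,\TII]$, and $T_*<\Tplat<\TII$. This proves Theorem~\ref{thm:plateau}(S2) and (S3).

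\underline{Step IV. Times.}
Since $r>1$ on $[\TI,\TII]$, equations~\eqref{eq:u} and~\eqref{eq:v} give
\[
\frac d{dt}\frac1u\ge\nu(1-c),\qquad \frac d{dt}\frac1v\le\nu(s^2+1-c).
\]
Let $t\in[\Tplat,\TII]$, so that $t\ge2\TI$. The first inequality yields $1/v(t)\ge1/u(t)=\Omega(\Delta^2t)$. By~\eqref{eq:height} and $f_-(t)\le0$ we have $v(t)\le e^{-\Omega(1)}v(T_*)$, so the second inequality yields
\[
\frac{1-e^{-\Omega(1)}}{v(t)}\le\frac1{v(t)}-\frac1{v(T_*)}=O(\Delta^2t).
\]
Hence
\begin{equation}\label{eq:clock}
1/v(t)=\Theta(\Delta^2t)\qquad\text{on }[\Tplat,\TII].
\end{equation}
Inserting $v(\Tplat)=\kappa_2^2/(1+p)$ and $v(\TII)=\Theta(\kappa_2^2/M)$ proves (S1) of both theorems.
\end{proof}

\section{Proofs for Phase III}\label{app:III}

\begin{proof}[Proof of Theorem~\ref{thm:III}]
Let $T\le\infty$ be the first time after $\TII$ at which $r=c$. On $[\TII,T)$ we have $c<r<1/c$, and $\lambda_-=0$ by~\eqref{eq:P}. Equations~\eqref{eq:v} and~\eqref{eq:r} then show that $|f_-'|$ and $|r'|$ are $O(\Delta^2)$ on this interval.

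\underline{Step I. Deactivation.}
By~\eqref{eq:Q}, \eqref{eq:spread} and~\eqref{eq:below}, every $Q_k$ with $k\in\cK_+$ reaches zero and stays there forever, and
\[
\tau(\TPT)-\tau(\TII)=O(\varepsilon/\Delta^2).
\]
Up to $\min\{\TPT,T\}$ the ratio therefore moves by $O(\varepsilon)=O(\zeta\Delta^2)$. Since $r(\TII)>\rII$, it stays above $1$ by~\eqref{eq:gaps}. So $\TPT<T$, which proves (S2).

\underline{Step II. Crossing the second threshold.}
On $[\TPT,T)$ no pattern changes, and $h=(1-c)(r-\alpha)=\Theta(\Delta^2)$. The ratio has to fall by $r(\TPT)-c=\Theta(\Delta^2)$. Hence $T<\infty$ and
\[
\tau(T)-\tau(\TII)=\Theta(1).
\]
After $T$ we still have $\lambda_+=0$. So $h>0$ for $r$ in an open interval around $c$, uniformly in $\lambda_-\in[0,1]$. The ratio strictly decreases whenever it lies in that interval, and therefore $r<c$ for all $t>T$. The inequality $P_k'\ge c-r$ now makes $P_k$ positive for all $k\in\cK_-$ and all $t>T$. Thus $T=\TIII$, and
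\begin{equation}\label{eq:final}
(\lambda_+,\lambda_-)=(0,1)\qquad\text{on }(\TIII,\infty).
\end{equation}

\underline{Step III. Times.}
On $[\TII,\TIII]$ the prediction $f_-$ changes by $O(\Delta^2)$, so $v=\Theta(v(\TII))$. By~\eqref{eq:clock}, $dt=d\tau/v=\Theta(\Delta^2\TII)\,d\tau$ on this interval. The increments of $\tau$ found in Steps I and II now give (S1) and (S3).
\end{proof}

\section{Proofs for Phase IV}\label{app:IV}

\begin{proof}[Proof of Theorem~\ref{thm:IV}]
Statement (S1) is~\eqref{eq:final} together with the signs in Lemma~\ref{lem:ratio}. After $\TIII$, equation~\eqref{eq:r} becomes
\[
r'=-\nu(1+c)(1-c+\alpha)\,r\,(r-r_\infty),
\]
so $r$ decreases from $c$ to the limit $r_\infty$. By~\eqref{eq:v} and~\eqref{eq:gaps},
\[
\frac d{dt}\frac1v=\nu\alpha\big[s^2+c(c-r)\big]=\Theta(\Delta^2).
\]
Since $v(\TIII)=\Theta(v(\TII))=\Theta(\kappa_2^2/M)$ and $\cL=(1+r)v/\kappa_2^2$, integration gives (S2).
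\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direction}]
Let $t>\TIII$. On $\cK_+$ we have $g^+=1$, and $Q'=0$ forces $g^-=cr$. On $\cK_-$ we have $g^+=g^-=1$. So~\eqref{eq:neuron} gives $\bbeta_k'=r(\bx_+-c\bx_-)$ on $\cK_+$ and $\bbeta_k'=\bx_--r\bx_+$ on $\cK_-$. Since $r\to r_\infty$ and $\tau\to\infty$,
\begin{equation}\label{eq:limit}
\frac{\bbeta_k}{\tau}\longrightarrow
\begin{cases}
r_\infty(\bx_+-c\bx_-),&k\in\cK_+,\\
\bx_--r_\infty\bx_+,&k\in\cK_-,\\
\mathbf0,&\text{otherwise.}
\end{cases}
\end{equation}
Dividing by $r_\infty$ and using $1/r_\infty=1+s^2/(\alpha(1+c))$ gives the stated direction.

The sum $f_++f_-=\log(p/r)$ stays bounded while $\|\btheta\|\to\infty$. By homogeneity, $f_+(\overline\btheta)+f_-(\overline\btheta)=0$. At $\overline\btheta$ the neurons active on $\bx_-$ are exactly those in $\cK_-$, so $f_-(\overline\btheta)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
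The constraints are $f_+\ge1$ and $f_-\le-1$, and both are tight at $\btheta^*$. Each $f_\pm$ is a sum of functions of separate blocks, and its Clarke subdifferential is the product of the sets $a_k\,\partial\sigma(\ip{\bb_k,\bx_\pm})\,\bx_\pm$. The KKT conditions therefore ask for $\Lambda_\pm\ge0$ and $g_k^\pm\in\partial\sigma(\ip{\bb_k^*,\bx_\pm})$ with
\[
\bb_k^*=a_k(\Lambda_+g_k^+\bx_+-\Lambda_-g_k^-\bx_-)\qquad(k\in[m]).
\]
By~\eqref{eq:limit}, this holds with $(\Lambda_+,\Lambda_-)$ a positive multiple of $(r_\infty,1)$, and with $(g_k^+,g_k^-)$ equal to $(1,cr_\infty)$ on $\cK_+$, to $(1,1)$ on $\cK_-$, and to $(0,0)$ elsewhere. These values are admissible because $0<r_\infty<c$.

Now take $k\in\cK_+$ and a dead positive neuron $j$, which exists because $|\cK_+|<m/2$. For $q\in(0,1)$, replace the pair $(\bb_k^*,\bb_j^*)=(\bb_k^*,\mathbf0)$ by $((1-q)\bb_k^*,\,q\bb_k^*)$. The network function is unchanged, while $\|\btheta\|^2$ decreases by $2q(1-q)\|\bb_k^*\|^2>0$. Letting $q\to0$ shows that $\btheta^*$ is not a local minimizer.
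\end{proof}

\end{document}
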